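# How Fast Must an Agent Adapt to Collaborate in a Markov Decision Process?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two agents repeatedly act in a Markov decision process (MDP). One is a learner and the other is a partner who adapts in an unknown way. Between consecutive episodes their policies may change by at most $\rho_1$ and $\rho_2$, respectively. We show that the learner's minimax regret over $T$ episodes is
$$\tilde\Theta\Big(\frac1{\rho_1}+\rho_2\sqrt T+I\min\Big\{1,\frac{\rho_2}{\rho_1}\Big\}^2\,T\Big),$$
where $I$ is the partner's influence on the transitions. Against a partner of constant influence, sublinear regret therefore requires the learner to be faster by an unbounded factor. The lower bound uses three states and no complexity assumption.

If every state has stationary probability at least $\beta$, there is a threshold. Once $\rho_1/\rho_2$ exceeds a value of order $I/\beta$, the last term falls to $I\rho_2^2T$, which is again optimal. We also give a polynomial-time algorithm that attains the first rate when $\rho_2\le\rho_1\le(I\rho_2)^{1/4}$. The improvement above the threshold cannot be obtained in polynomial time if learning parity with noise is hard.

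## 1. Introduction

An assistant that works with a person faces two demands. It must keep adjusting, because the person's behavior changes with experience. It must also adjust slowly enough for the person to follow. Since the person reacts to the assistant, the assistant cannot count on being the quicker of the two.

Radanovic, Devidze, Parkes and Singla (2019) model this interaction as a two-agent MDP with a learner $\mathcal A_1$ and a partner $\mathcal A_2$. In every episode:

1. both agents choose stationary policies simultaneously;
2. they receive the average reward of that pair of policies;
3. each observes the policy that the other used.

Their algorithm ExpDRBias is designed to avoid abrupt changes. If the partner changes by $O(T^{-\alpha})$ per episode, with $0<\alpha\le7/4$, the algorithm has regret $O(T^{1-3\alpha/7})$ and changes by $O(T^{-\alpha/7})$ per episode. This guarantee allows the learner to move polynomially faster than the partner.

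We ask how much of that advantage is needed. In a repeated game none is needed: gradient ascent with steps of size $T^{-1/2}$ has regret $O(\sqrt T)$ however quickly the partner moves. In an MDP the answer is different.

### 1.1 Overview of Our Approach

A slowly changing *mixture* of policies can have low regret against any partner (Abbasi-Yadkori et al., 2013). Sampling from it afresh, however, makes the learner jump between policies. For each partner policy, one stationary policy reproduces the mixture exactly, but this policy depends on the partner. At a state of probability $\beta$, it can move about $I/\beta$ times as fast as the partner does. Our upper and lower bounds both come from this fact.

A learner can follow that policy only approximately, and in general loses an amount proportional to its error. We instead use the approximation as an *anchor*. The learner responds optimally to the partner's last policy, subject to a penalty for leaving the anchor. With a suitable penalty, the response moves slowly and its loss is of second order.

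**Contributions.**

- We determine the minimax regret in terms of the two speeds, the influence and the horizon (Theorems 1 and 3). To our knowledge, these are the first matching bounds for a learner that must change gradually in this model.
- We identify a threshold in the speed ratio. When the partner's speed is a fixed multiple of the learner's, the optimal regret is $\tilde\Theta(T^{1/3})$ on one side of the threshold and $\Theta(T)$ on the other (Corollary 2).
- We attain the squared speed ratio in polynomial time (Theorem 2). Under the parity assumption, polynomial-time learners pay it on both sides of the threshold (Theorem 4).

## 2. The Setting

We use the model of Radanovic et al. (2019). The MDP has $n$ states, $k\ge2$ actions for the learner, finitely many actions for the partner, and rewards in $[0,1]$. The learner knows the MDP and the parameters below.

We write $x,z,\pi$ for stationary policies of the learner and $y$ for those of the partner. The action distribution $x_s$ at state $s$ lies in the simplex $\mathcal P$, and
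$$\|x-x'\|=\max_s\|x_s-x'_s\|_1 .$$
Averaging over the partner's action gives rewards $r_y(s,a)$ and next-state distributions $P_y(s,a)$. The pair $(x,y)$ has transition matrix $P_{x,y}$ and stationary distribution $d_{x,y}$.

### 2.1 Objective

The average reward and the regret are
$$\eta(x,y)=\sum_s d_{x,y}(s)\,x_s\cdot r_y(s,\cdot),\qquad R(T)=\max_\pi\sum_{t=1}^T\big[\eta(\pi,y_t)-\eta(x_t,y_t)\big].$$
Either agent may randomize and may use all earlier policies when choosing its next one. For smooth MDPs, Lemma 1 of Radanovic et al. (2019) turns any bound on $R(T)$ into a guarantee on the joint return.

### 2.2 Policy Change Magnitudes and Influence

The agents obey the speed limits
$$\|x_{t+1}-x_t\|\le\rho_1,\qquad\|y_{t+1}-y_t\|\le\rho_2,$$
where $0<\rho_1\le1/8$ and $0<\rho_2\le2$. The partner has *influence* at most $I\in(0,1]$ if
$$\|P_y(s,a)-P_{y'}(s,a)\|_1\le I\,\|y-y'\|\quad\text{for all }s,a,y,y'.$$
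This always holds with $I=1$.

### 2.3 Mixing Time and Coverage

We assume that for all policies and all state distributions $d,d'$,
$$\|(d-d')P_{x,y}\|_1\le(1-1/\tau)\|d-d'\|_1 .$$
This is the assumption of Radanovic et al. (2019), with $\tau=1/(1-e^{-1/\omega})$ for mixing time $\omega$.

The MDP has *coverage* $\beta$ if $d_{x,y}(s)\ge\beta$ for all $x,y,s$. The value $\beta=0$ is allowed and imposes no condition.

## 3. Mixtures and No-regret Dynamics

**A no-regret mixture.** Let $\Pi$ consist of the policies whose probabilities are multiples of $1/T$. Then $\ln|\Pi|\le\Lambda:=nk\ln(T+1)$. Put $y_0=y_1$ and $f_t(\pi)=\eta(\pi,y_t)$. Optimistic exponential weights (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015) uses
$$p_t(\pi)\propto\exp\Big(\theta\sum_{j=1}^{t-1}f_j(\pi)+\theta f_{t-1}(\pi)\Big),\qquad\pi\in\Pi .$$

**Lemma 1.** *Every ratio $p_{t+1}(\pi)/p_t(\pi)$ lies in $[e^{-3\theta},e^{3\theta}]$. For every stationary policy $\pi$,*
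$$\sum_{t=1}^T\big[f_t(\pi)-p_t\cdot f_t\big]\le\frac\Lambda\theta+\frac\theta2\tau^2\rho_2^2T+k\tau .$$

*Proof.* See Appendix B. ∎

**Matching a mixture.** Define
$$m^{p,y}(s,a)=\sum_\pi p(\pi)\,d_{\pi,y}(s)\,\pi_s(a),\qquad m^{p,y}(s)=\sum_a m^{p,y}(s,a).$$
The *matching policy* of $(p,y)$ is $\bar x_s(a)=m^{p,y}(s,a)/m^{p,y}(s)$, taken to be uniform where the denominator is zero. The stationarity equations are linear in the state-action frequencies. Hence, as is classical (see Altman, 1999),
$$d_{\bar x,y}(s)=m^{p,y}(s),\qquad\eta(\bar x,y)=\sum_\pi p(\pi)\,\eta(\pi,y).\tag{1}$$

## 4. Learning Algorithms

Both of our algorithms use the parameters
$$\lambda=4\tau^3\rho_2,\qquad\mu=\frac{16k\tau^3\rho_2}{\rho_1},\qquad\zeta=\frac{\rho_1}{20k\tau},\qquad\sigma=\tau I\rho_2 .$$
Note that $4\lambda\le\mu$. The number $\zeta$ will bound the speed of the anchor. The number $\sigma$ bounds how far the partner can move a stationary distribution in one episode.

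### 4.1 Anchored Responses

Let $\Omega_\lambda(w)=\lambda\|w\|_1+\frac\mu2\|w\|_2^2$. Given an anchor $z$ and a partner policy $y$, consider the equation
$$g+V(s)=\max_{u\in\mathcal P}\big\{u\cdot Q_s-\Omega_\lambda(u-z_s)\big\},\qquad Q_s(a)=r_y(s,a)+P_y(s,a)\cdot V.\tag{2}$$
It has a solution $(g,V)$, and $V$ is unique up to an additive constant (Appendix A). The maximizers form the *anchored response* $x=\mathrm{AR}_\lambda(z,y)$.

With a multiplier $\nu_s$ for the constraint $\sum_au(a)=1$, the maximization separates across actions and gives
$$x_s(a)=\Big[z_s(a)+\frac1\mu\,\mathrm{shr}_\lambda\big(Q_s(a)-\nu_s\big)\Big]_+,\qquad\mathrm{shr}_\lambda(c)=\mathrm{sgn}(c)\,(|c|-\lambda)_+ .\tag{3}$$
The $\ell_1$ term stops the learner from pursuing advantages that the partner could reverse in one episode. The quadratic term makes the response move slowly.

**Algorithm 1.** Play the uniform policy in episode 1. For $t\ge2$:

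1. Compute the anchor $z_t$ by one of the two rules below.
2. Compute the target $\hat x_t=\mathrm{AR}_\lambda(z_t,y_{t-1})$.
3. Obtain $x_t$ by moving from $x_{t-1}$ straight toward $\hat x_t$, through distance $\min\{\rho_1,\|\hat x_t-x_{t-1}\|\}$.

For the analysis we also define $\hat x_1$, using $y_0=y_1$.

### 4.2 Anchoring to a Mixture: MixAnchor

Define the critical coverage
$$\beta^*=\frac{4\sigma}\zeta=80k\tau^2\,\frac{I\rho_2}{\rho_1}.$$
Set $\xi=0$ if $\beta\ge\beta^*$, and $\xi=\beta^*$ otherwise. MixAnchor computes $p_t$ with $\theta=\min\{\zeta/16,\ \sqrt{2\Lambda/T}/(\tau\rho_2)\}$ and uses the anchor
$$z_{t,s}(a)=\frac{m^{p_t,y_{t-1}}(s,a)+\xi/k}{m^{p_t,y_{t-1}}(s)+\xi}.$$

There is one exception. If $\beta<\beta^*$ and $\rho_2>\rho_1$, the target $\hat x_t$ is simply the matching policy of $(p_t,y_1)$. We call this the *frozen case*.

### 4.3 Anchoring by Gradient Steps: GradAnchor

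The set $\Pi$ is exponentially large, and our second rule avoids it. GradAnchor starts from the uniform anchor $z_1$. After episode $t$ it solves (2) for $(z_t,y_t)$ with $2\lambda$ in place of $\lambda$. With the resulting $Q$ and $\nu$, it sets
$$h_s(a)=\max\big\{Q_s(a)-\nu_s,\ -2\lambda-\mu z_{t,s}(a)\big\},\qquad z_{t+1,s}=\mathrm{Proj}_{\mathcal P}(z_{t,s}+\gamma h_s).$$
The projection is Euclidean, and
$$\gamma=\min\Big\{\frac\zeta{2k\mu},\ \sqrt{\frac{1+\sigma T}{4k\lambda^2T}}\Big\}.$$

## 5. Theoretical Analysis

Both algorithms are deterministic. The bounds in this section hold for every partner sequence that obeys its speed limit, however that sequence is generated.

### 5.1 Change Magnitudes of Targets

**Lemma 2.** *If $\|z-z'\|\le\zeta$ and $\|y-y'\|\le\rho_2$, then $\|\mathrm{AR}_\lambda(z,y)-\mathrm{AR}_\lambda(z',y')\|\le\rho_1/2$.*

**Lemma 3.** *In both algorithms, $\|\hat x_{t+1}-\hat x_t\|\le\rho_1/2$. Consequently $x_t=\hat x_t$ in all but $5/\rho_1$ episodes.*

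*Proof.* See Appendix C for both lemmas. ∎

### 5.2 The Value of an Anchored Response

The next lemma is the main step. The anchored response is computed from the partner's *previous* policy. Against the partner's *current* policy, it still earns as much as any competitor who is charged a slightly larger penalty. The delay produces no additive error.

**Lemma 4.** *Let $x=\mathrm{AR}_\lambda(z,y)$ and $\|y-y'\|\le\rho_2$. For every policy $\pi$,*
$$\eta(x,y')\ge\eta(\pi,y')-\sum_sd_{\pi,y'}(s)\,\Omega_{2\lambda}(\pi_s-z_s).$$

*Proof.* See Appendix D. ∎

### 5.3 Regret Analysis and Main Results

**Theorem 1.** *MixAnchor obeys the speed limit $\rho_1$ and has regret*
$$R(T)\le O\Big(\frac{k\tau\Lambda}{\rho_1}+\tau\rho_2\sqrt{\Lambda T}\Big)+\Delta T,$$
*where*
$$\Delta=\begin{cases}17\,\tau^4I\rho_2^2&\text{if }\beta\rho_1\ge80k\tau^2I\rho_2,\\[2pt]3840\,nk^2\tau^5I\min\{1,\rho_2/\rho_1\}^2&\text{otherwise.}\end{cases}$$

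*Proof.* The speed limit holds by construction. By Lemmas 1 and 3 and the choice of $\theta$, it suffices to prove that in every episode
$$\eta(\hat x_t,y_t)\ge p_t\cdot f_t-\Delta.\tag{4}$$

In the frozen case, the state-action frequencies of $\hat x_t$ and of $p_t$ agree under $y_1$. Replacing $y_1$ by $y_t$ moves each by at most $2\tau I$ in $\ell_1$, by Lemma 5(b) in Appendix A. Their average rewards thus differ by at most $2\tau I\le\Delta$.

Otherwise, let $\bar x$ be the matching policy of $(p_t,y_t)$. Write $m=m^{p_t,y_t}$ and $w_s=\bar x_s-z_{t,s}$. By (1) and Lemma 4,
$$p_t\cdot f_t-\eta(\hat x_t,y_t)\le\sum_sm(s)\,\Omega_{2\lambda}(w_s).\tag{5}$$
Lemma 5(b) gives $\|m-m^{p_t,y_{t-1}}\|_1\le\sigma$. Applying Lemma 5(d) at each state with $m(s)>0$, we get
$$\sum_sm(s)\|w_s\|_1\le2(\sigma+n\xi).\tag{6}$$

Suppose first that $\beta\ge\beta^*$, so that $\xi=0$. Then (6) also gives $\|w_s\|_1\le2\sigma/\beta\le\zeta/2$. The right side of (5) is therefore at most
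$$2\sigma\,(2\lambda+\mu\zeta/4)\le17\tau^4I\rho_2^2 .$$

Now suppose that $\xi=\beta^*$. Since $\|w_s\|_\infty\le1$ and $4\lambda\le\mu$, we have $\Omega_{2\lambda}(w_s)\le\mu\|w_s\|_1$. Since $\sigma\le\beta^*/2$, the right side of (5) is at most
$$3n\beta^*\mu=3840\,nk^2\tau^5I(\rho_2/\rho_1)^2 .$$
This proves (4). ∎

**Theorem 2.** *Let $\rho_2\le\rho_1$. GradAnchor runs in polynomial time, obeys the speed limit $\rho_1$, and has regret*
$$R(T)\le O(k^3\tau^5)\cdot\Big(\frac1{\rho_1}+\rho_2\sqrt T+I\Big(\frac{\rho_2}{\rho_1}\Big)^2T+\sqrt I\,\rho_2^{3/2}\,T\Big).$$
*If $\rho_1\le(I\rho_2)^{1/4}$, the last term is at most the one before it.*

*Proof.* See Appendix E. ∎

This bound does not depend on the number of states. For example, let $\rho_2=T^{-1/2}$. ExpDRBias guarantees regret $O(T^{11/14})$ at speed $O(T^{-1/14})$. GradAnchor has regret $O(T^{1/2})$ at the much lower speed $T^{-1/4}$. The next section shows that this regret is optimal at that speed.

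## 6. Hardness Results

### 6.1 Unconditional Lower Bounds

**Theorem 3.** *Let $0\le\beta\le1/8$ and $T\ge2$. For each quantity below there is an MDP with at most three states, $k=2$, $\tau=2$, influence at most $I$ and coverage $\beta$, in which a partner of speed $\rho_2$ forces every learner of speed $\rho_1$ to have expected regret at least a universal constant times that quantity:*

- *(a) $\min\{T,1/\rho_1\}$;*
- *(b) $\rho_2\sqrt T$;*
- *(c) $I\rho_2^2T$;*
- *(d) $I\min\{1,\rho_2/\rho_1\}^2T$, provided that $\beta\rho_1\le I\rho_2/384$ and $T\ge1/\rho_1$.*

*Bounds (b) and (c) also hold for deterministic learners with no speed limit.*

*Proof.* See Appendix F. ∎

In (d), the partner repeatedly rewards the action that the learner currently disfavors at a rarely visited state, and stops before the learner can switch. A suitable fixed policy reaches that state mostly when its own action is the rewarded one. The partner's rule is deterministic, so the bound holds even for a learner who predicts the partner perfectly.

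Fix $n\ge3$, $k\ge2$ and $\tau\ge2$. Let $R^*$ be the minimax expected regret over MDPs within these limits that have influence at most $I$ and coverage $\beta$. Below, $\tilde\Theta$ hides factors polynomial in $n$, $k$, $\tau$ and $\log T$. Theorems 1 and 3 give the following.

**Corollary 1.** *For $T\ge1/\rho_1$ and $0\le\beta\le1/8$,*
$$R^*=\begin{cases}\tilde\Theta\big(1/\rho_1+\rho_2\sqrt T+I\min\{1,\rho_2/\rho_1\}^2\,T\big)&\text{if }\beta\rho_1\le I\rho_2/384,\\[3pt]\tilde\Theta\big(1/\rho_1+\rho_2\sqrt T+I\rho_2^2\,T\big)&\text{if }\beta\rho_1\ge80k\tau^2I\rho_2.\end{cases}$$

Without a coverage assumption, the first line applies at all speeds. With coverage, raising the learner's speed by a factor $O(k\tau^2)$ takes it from the first line to the second. Apart from the initial cost $1/\rho_1$, it then matches the best deterministic learner of unlimited speed.

The threshold matters most when the learner cannot improve the speed ratio by moving faster.

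**Corollary 2.** *Fix $\kappa>0$, $I$ and $\beta\in(0,1/8]$. Suppose the learner chooses its limit $\rho_1\le\min\{1/8,2/\kappa\}$, and the partner's limit is then $\rho_2=\kappa\rho_1$. As $T\to\infty$, the optimal regret is $\tilde\Theta(T^{1/3})$ if $\kappa I\le\beta/(80k\tau^2)$, and $\Theta(T)$ if $\kappa I\ge384\beta$.*

*Proof.* In the first case, Theorem 1 with $\rho_1=T^{-1/3}$ gives the upper bound, and Theorem 3(a,c) gives the lower bound for every $\rho_1$. In the second case, use Theorem 3(a) if $T<1/\rho_1$ and Theorem 3(d) otherwise. ∎

### 6.2 A Computational Lower Bound

We use the decisional assumption for *learning parity with noise* (LPN; see Blum et al., 2003; Pietrzak, 2012). A sample is a pair $(c,\ell)$ with $c$ uniform in $\{0,1\}^N$.

- In the *planted* case, $\ell=\langle c,x^\circ\rangle\bmod2$ for a fixed uniformly random secret $x^\circ$, and each label is flipped independently with probability $1/4$.
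- In the *null* case, the labels are independent fair bits.

The assumption is that no randomized polynomial-time algorithm distinguishes the two cases with inverse-polynomial advantage.

**Theorem 4.** *Fix $0<\alpha_1\le\alpha_2<1$ and $\epsilon>0$, and let $\rho_i=T^{-\alpha_i}$. Under the LPN assumption, no learner of speed $\rho_1$ with running time $\mathrm{poly}(n,\tau,1/\beta,T)$ guarantees*
$$\mathbb E\,R(T)\le\mathrm{poly}(n,\tau,1/\beta)\cdot(\rho_2/\rho_1)^2\,T^{1-\epsilon}$$
*on all MDPs with positive coverage, two learner actions and three partner actions.*

*Proof.* See Appendix G. ∎

For example, take $\rho_2=T^{-1/2}$, $\rho_1=T^{-0.49}$ and positive coverage. MixAnchor has regret $\tilde O(T^{0.49})$ for large $T$. The optimal exponent in polynomial time is $0.98$, and GradAnchor attains it.

## 7. Related Work

**Experts Learning in MDPs.** Running one online learner per state goes back to Even-Dar et al. (2009). Yu and Mannor (2009) allow the transitions to change. Abbasi-Yadkori et al. (2013) use exponential weights over policies and introduce the parity reduction that Theorem 4 adapts; see also Liu et al. (2022). The closest work is Radanovic et al. (2019), from which we take the model and the goal of gradual change. Their hardness result is conditional and concerns only the partner's speed. Work on non-stationary or corrupted transitions (Wei and Luo, 2021; Jin et al., 2023; Schlisselberg et al., 2026) does not limit the learner's speed.

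**Learning in Games.** Erez et al. (2023) relate regret in Markov games to path length by treating the comparator's state distribution as a slowly changing weight. The summation by parts in Appendix E is their argument. With step size $\rho_1$, that argument charges order $\rho_2/\rho_1$ per episode, whereas anchored responses give the square. Unequal learning rates are a familiar sufficient condition for convergence (Bowling and Veloso, 2002; Daskalakis et al., 2020). Theorem 3 shows when unequal speeds are necessary for a worst-case regret guarantee. J. Liu et al. (2026) and M. Liu et al. (2026) study changing opponents under other notions of regret.

**Limited Movement.** Deterministic learners can fail on nonconvex losses (Suggala and Netrapalli, 2020), and adaptive adversaries defeat learners that rarely switch between experts (Altschuler and Talwar, 2018). Theorem 3 rests on a related obstruction, against an adversary that is itself slow. Adaptivity is essential. Against a sequence fixed in advance, a lazy experts algorithm (Kalai and Vempala, 2005) that pays $O(1/\rho_1)$ per switch has regret $\tilde O(\sqrt{T/\rho_1})$.

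**Regularized and Safe Policy Improvement.** Equation (2) is a regularized Bellman equation (Neu et al., 2017; Geist et al., 2019). Improving on a baseline despite errors in the model is the aim of safe policy improvement (Ghavamzadeh et al., 2016). Lemma 4 with $\pi=z$ is a statement of that kind. We need the comparison with every $\pi$, together with the stability in Lemma 2.

## 8. Conclusion

For a learner that changes gradually, the partner's relative speed determines whether sublinear regret is possible. In general, the long-run regret per episode is proportional to the square of the speed ratio. When all states are visited often enough, a constant speed advantage suffices, although exploiting it is computationally hard.

Our results assume stationary policies, observed partner policies and known parameters. We locate the threshold only up to a factor $O(k\tau^2)$, and we do not determine the optimal polynomial-time regret for $\rho_1>(I\rho_2)^{1/4}$. It would be interesting to find the exact critical ratio of a given MDP.

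## A. Basic MDP Properties

Write $\mathrm{sp}(V)=\max V-\min V$. For distributions $d,d'$ we repeatedly use
$$|(d-d')\cdot V|\le\tfrac12\|d-d'\|_1\,\mathrm{sp}(V).\tag{7}$$

**Lemma 5.**

- *(a) $\mathrm{sp}(P_{x,y}V)\le(1-1/\tau)\,\mathrm{sp}(V)$.*
- *(b) $\|d_{x,y}-d_{x,y'}\|_1\le\tau I\|y-y'\|$ and $\|d_{x,y}-d_{x',y}\|_1\le\tau\sum_sd_{x,y}(s)\|x_s-x'_s\|_1$.*
- *(c) $\eta$ is $\tau$-Lipschitz in each argument.*
- *(d) If $u,u'$ are nonnegative vectors with positive sums $|u|,|u'|$, then $|u|\cdot\big\|u/|u|-u'/|u'|\big\|_1\le2\|u-u'\|_1$.*

*Proof.* (a) Apply the mixing assumption to two point masses and use (7).

(b) If $d=dP$ and $d'=d'P'$, then $d-d'=d(P-P')+(d-d')P'$. Mixing gives $\|d-d'\|_1\le\tau\|d(P-P')\|_1$, which implies both bounds.

(c) Changing one policy by $\delta$ changes each state's expected reward by at most $\delta/2$, and the stationary distribution by at most $\tau\delta$. By (7), $\eta$ changes by at most $(1+\tau)\delta/2\le\tau\delta$.

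(d) The left side equals $\|u-u'|u|/|u'|\|_1$, which is at most $\|u-u'\|_1+\big||u'|-|u|\big|$. ∎

Next, let $U_s\subseteq\mathcal P$ be nonempty compact sets and let $c_s$ be continuous costs. Define
$$(\mathcal TV)(s)=\max_{u\in U_s}\{u\cdot Q_s-c_s(u)\},\qquad Q=r_y+P_yV .$$

**Lemma 6.** *The equation $g+V=\mathcal TV$ has a solution, and $V$ is unique up to a constant. Let $x$ be a policy of maximizers.*

- *(a) For every policy $\pi$,*
$$\eta(\pi,y)-g=\sum_sd_{\pi,y}(s)\big[(\pi_s-x_s)\cdot Q_s+c_s(x_s)\big].$$
- *(b) Suppose $\mathrm{sp}(V)\le\tau$. Change $y$ by at most $\delta$ and each $c_s$ by at most $\varepsilon$ in the supremum norm. The new solution can be normalized so that $\|Q'-Q\|_\infty\le2\tau^2\delta+\tau\varepsilon$.*
- *(c) The solution of (2) has $\mathrm{sp}(V)\le\tau$.*

*Proof.* Fix $V,W$ and distinct states $s,s'$. Choose a policy $\pi$ that uses a maximizer for $V$ at $s$ and a maximizer for $W$ at $s'$. Then $\mathcal TV-\mathcal TW$ is at most $P_{\pi,y}(V-W)$ at $s$, and at least $P_{\pi,y}(V-W)$ at $s'$. By Lemma 5(a), $\mathcal T$ contracts the span by the factor $1-1/\tau$. The contraction principle, applied modulo constants, gives existence and uniqueness.

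(a) Stationarity gives $\sum_sd_{\pi,y}(s)\,\pi_s\cdot Q_s=\eta(\pi,y)+d_{\pi,y}\cdot V$. Substitute $V(s)=x_s\cdot Q_s-c_s(x_s)-g$.

(b) By (7), changing $y$ changes $r_y+P_yV$ by at most $\delta/2+\tau\delta/2\le\tau\delta$. Hence $\|\mathcal TV-\mathcal T'V\|_\infty\le\tau\delta+\varepsilon$, and
$$\mathrm{sp}(V-V')\le2(\tau\delta+\varepsilon)+(1-1/\tau)\,\mathrm{sp}(V-V').$$
After adding a constant to $V'$, we have $\|V-V'\|_\infty\le\tau(\tau\delta+\varepsilon)$. Finally, $\|Q-Q'\|_\infty\le\tau\delta+\|V-V'\|_\infty$.

(c) The penalty is nonnegative and vanishes at the anchor, so $\mathcal T0$ takes values in $[0,1]$. Therefore $\mathrm{sp}(V)=\mathrm{sp}(\mathcal TV)\le1+(1-1/\tau)\,\mathrm{sp}(V)$. ∎

## B. Proof of Lemma 1

Let $F_t=\sum_{j=1}^tf_j$ and $G_t=F_{t-1}+f_{t-1}$. The entries of $G_{t+1}-G_t=2f_t-f_{t-1}$ lie in $[-1,2]$, which gives the bound on the ratios.

Let $\Phi(F)=\theta^{-1}\ln\sum_{\pi\in\Pi}e^{\theta F(\pi)}$, so that $p_t=\nabla\Phi(G_t)$. By Lemma 5(c), $\|f_t-f_{t-1}\|_\infty\le\tau\rho_2$. Hoeffding's lemma and convexity give, respectively,
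$$\Phi(F_t)\le\Phi(G_t)+p_t\cdot(f_t-f_{t-1})+\tfrac\theta2\tau^2\rho_2^2,\qquad\Phi(F_{t-1})\ge\Phi(G_t)-p_t\cdot f_{t-1}.$$
Subtract and sum over $t$. Since $\Phi(F_T)\ge\max_\Pi F_T$ and $\Phi(0)\le\Lambda/\theta$, this proves the claim for $\pi\in\Pi$ without the term $k\tau$. Every policy is within $k/T$ of $\Pi$, so Lemma 5(c) completes the proof. ∎

## C. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Moving the anchor changes each penalty by at most $(\lambda+\mu)\zeta\le2\mu\zeta$. By Lemma 6(b,c),
$$\|Q-Q'\|_\infty\le2\tau^2\rho_2+2\tau\mu\zeta .$$
Fix a state, and let $u,u'$ be the two responses there. Let $\tilde u$ be the right side of (3), evaluated with the new anchor and new $Q$-values but the old multiplier. Then
$$\|u-\tilde u\|_1\le E:=\zeta+k\|Q-Q'\|_\infty/\mu .$$
Every coordinate in (3) is nonincreasing in the multiplier. All entries of $\tilde u-u'$ therefore have the same sign, and
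$$\|\tilde u-u'\|_1=\Big|\sum_a\tilde u(a)-1\Big|\le E .$$
It follows that
$$\|u-u'\|_1\le2E\le5k\tau\zeta+4k\tau^2\rho_2/\mu\le\rho_1/2 .\qquad∎$$

**The gradient direction.** In GradAnchor, let $x'=\mathrm{AR}_{2\lambda}(z_t,y_t)$ and $w_s=x'_s-z_{t,s}$. We claim that
$$h_s=2\lambda e_s+\mu w_s\quad\text{for some }e_s\text{ with }\|e_s\|_\infty\le1,\ \ e_s\cdot w_s=\|w_s\|_1,\tag{8}$$
$$(u-x'_s)\cdot Q_s\le(u-x'_s)\cdot h_s\quad\text{for all }u\in\mathcal P.\tag{9}$$
There are three cases in (3), with $2\lambda$ in place of $\lambda$.

- If $x'_s(a)>0$, then $h_s(a)=Q_s(a)-\nu_s$ and $\mu w_s(a)=\mathrm{shr}_{2\lambda}(h_s(a))$.
- If $x'_s(a)=0<z_{t,s}(a)$, then $w_s(a)<0$ and $h_s(a)=-2\lambda+\mu w_s(a)$.
- If $x'_s(a)=z_{t,s}(a)=0$, then $|h_s(a)|\le2\lambda$.

Each case agrees with (8). Inequality (9) holds because $h_s\ge Q_s-\nu_s$, with equality on the support of $x'_s$.

**Proof of Lemma 3.** We first show that the anchors move by at most $\zeta$.

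For GradAnchor, (8) gives $\|h_s\|_\infty\le2\mu$. Projection is nonexpansive, so
$$\|z_{t+1,s}-z_{t,s}\|_1\le\sqrt k\,\gamma\|h_s\|_2\le2k\gamma\mu\le\zeta .$$

For MixAnchor, first replace $y_{t-1}$ by $y_t$. By Lemma 5(b,d), the anchor moves by at most $2\sigma/(\beta+\xi)\le\zeta/2$. Then replace $p_t$ by $p_{t+1}$. By Lemmas 1 and 5(d), the anchor moves by at most $2(e^{3\theta}-1)\le8\theta\le\zeta/2$.

Lemma 2 now bounds the speed of the targets. In the frozen case only $p_t$ changes, and the set of states of probability zero is constant. The second estimate then bounds the speed of the target directly.

Finally, $\|x_1-\hat x_1\|\le2$ and
$$\|x_t-\hat x_t\|\le\big(\|x_{t-1}-\hat x_{t-1}\|-\rho_1/2\big)_+ .$$
So the played policy differs from the target in at most $\lceil4/\rho_1\rceil\le5/\rho_1$ episodes. ∎

## D. Proof of Lemma 4

Let $(g,V,Q)$ solve (2) for $(z,y)$, and put $c(s)=\Omega_\lambda(x_s-z_s)$. The same triple solves the equation of Lemma 6 with $U_s=\{x_s\}$ and costs $c(s)$. Let $(g',V',Q')$ solve that equation with $y'$ in place of $y$. By Lemma 6(b,c), we may assume $\|Q'-Q\|_\infty\le2\tau^2\rho_2$.

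Write $m=d_{\pi,y'}$ and $d=d_{x,y'}$. Apply Lemma 6(a) under $y'$ to both $\pi$ and $x$, and subtract:
$$\eta(\pi,y')-\eta(x,y')=\sum_sm(s)\big[(\pi_s-x_s)\cdot Q'_s+c(s)\big]-d\cdot c .$$
The optimality of $x_s$ in (2) says that $(\pi_s-x_s)\cdot Q_s+c(s)\le\Omega_\lambda(\pi_s-z_s)$. Hence
$$\eta(\pi,y')-\eta(x,y')\le\sum_sm(s)\,\Omega_\lambda(\pi_s-z_s)+2\tau^2\rho_2\sum_sm(s)\|\pi_s-x_s\|_1-d\cdot c.\tag{10}$$

The middle term is weighted by the competitor's states, while the last is weighted by the learner's. We connect them through the anchor. Let
$$D_\pi=\sum_sm(s)\|\pi_s-z_s\|_1,\qquad D_x=\sum_sd(s)\|x_s-z_s\|_1 .$$
Comparing each of $m$ and $d$ with $d_{z,y'}$ by Lemma 5(b) gives $\|m-d\|_1\le\tau(D_\pi+D_x)$. The function $s\mapsto\|x_s-z_s\|_1$ has span at most 2. By the triangle inequality and (7),
$$\sum_sm(s)\|\pi_s-x_s\|_1\le D_\pi+D_x+\|m-d\|_1\le2\tau(D_\pi+D_x).$$
The middle term of (10) is thus at most $\lambda(D_\pi+D_x)$. Since $d\cdot c\ge\lambda D_x$, the right side of (10) is at most
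$$\sum_sm(s)\,\Omega_\lambda(\pi_s-z_s)+\lambda D_\pi=\sum_sm(s)\,\Omega_{2\lambda}(\pi_s-z_s).\qquad∎$$

## E. Proof of Theorem 2

Fix a comparator $\pi$, and write $d_t=d_{\pi,y_t}$. Let $g,Q,x',w,h$ be the quantities computed after episode $t$, as in Appendix C. Lemma 6(a), applied to $x'$, gives
$$g=\eta(x',y_t)-\sum_sd_{x',y_t}(s)\,\Omega_{2\lambda}(w_s).$$
Lemma 4, with competitor $x'$, therefore gives $\eta(\hat x_t,y_t)\ge g$. Applying Lemma 6(a) to $\pi$ and using (8) and (9),
$$\begin{aligned}\eta(\pi,y_t)-\eta(\hat x_t,y_t)&\le\sum_sd_t(s)\big[(\pi_s-x'_s)\cdot h_s+\Omega_{2\lambda}(w_s)\big]\\&=\sum_sd_t(s)\Big[(\pi_s-z_{t,s})\cdot h_s-\frac\mu2\|w_s\|_2^2\Big].\end{aligned}$$

Put $E_t(s)=\|\pi_s-z_{t,s}\|_2^2\in[0,2]$. Nonexpansiveness of the projection gives
$$(\pi_s-z_{t,s})\cdot h_s\le\frac{E_t(s)-E_{t+1}(s)}{2\gamma}+\frac\gamma2\|h_s\|_2^2 .$$
By (8) and $\gamma\mu\le1/2$, the last term is at most $4\gamma k\lambda^2+\frac\mu2\|w_s\|_2^2$. Summation by parts, (7) and Lemma 5(b) give
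$$\sum_{t=1}^Td_t\cdot(E_t-E_{t+1})\le2+\sum_{t=2}^T(d_t-d_{t-1})\cdot E_t\le2+\sigma T .$$
The regret of the targets is therefore at most
$$\frac{1+\sigma T}\gamma+4\gamma k\lambda^2T\le\frac{2k\mu}\zeta(1+\sigma T)+4\lambda\sqrt{kT(1+\sigma T)} .$$
Here $2k\mu/\zeta=640k^3\tau^4\rho_2/\rho_1^2$. Substituting $\lambda$ and $\sigma$, using $\rho_2\le\rho_1$, and adding the $5/\rho_1$ episodes of Lemma 3 proves the bound.

**Running time.** Each maximization in (2) amounts to finding $\nu_s$ in the piecewise linear formula (3). By the contraction in Lemma 6, value iteration reaches a residual of span $\varepsilon$ in $O(\tau\log(1/\varepsilon))$ iterations. Its output exactly solves an equation whose costs are shifted by at most $\varepsilon$ at each state.

For the anchor update, (8) and (9) then hold unchanged, and the regret increases by at most $2\varepsilon$ per episode. For the target, Lemma 6(b) and the proof of Lemma 2 bound the error by $2k\tau\varepsilon/\mu$. It suffices to make both errors at most $\rho_1/(10\tau T)$. The targets then still move by at most $0.7\rho_1$, and only the constants in the theorem change. ∎

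## F. Proof of Theorem 3

The learner's action is $a\in\{-1,1\}$ and the partner's is $b\in\{-1,0,1\}$. For $q\in[-1,1]$, let $y(q)$ be the policy that, in every state, plays $\mathrm{sgn}(q)$ with probability $|q|$ and plays $0$ otherwise. Then $\|y(q)-y(q')\|\le2|q-q'|$.

**Parts (a) and (b).** Use one state with reward $(1+ab)/2$. If the learner's mean action is $v$, the average reward is $(1+vq)/2$.

For (a), draw $q\in\{-1,1\}$ uniformly and keep it fixed. The best policy earns 1 in every episode. Since $v_1$ is independent of $q$, we have $\mathbb E[v_tq]\le\rho_1(t-1)$. Hence
$$\mathbb E\,R(T)\ge\tfrac12\sum_{t=1}^T\big(1-\rho_1(t-1)\big)_+\ge\tfrac14\min\{T,1/\rho_1\}.$$

For (b), draw $q_t=\pm\rho_2/4$ independently with fair signs. Then $\mathbb E\,R(T)=\frac12\mathbb E|\sum_tq_t|=\Omega(\rho_2\sqrt T)$.

**The MDP for parts (c) and (d).** There are three states, *home*, *side* and *rest*. From any state $s$, the next state is:

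- home, with probability $1/2$;
- side, with probability $\beta+\frac I4\mathbf 1\{s=\text{home and }a=b\}$;
- rest, with the remaining probability, which is at least $1/8$.

The reward is $(1+ab)/2$ at side and $1/2$ elsewhere. This MDP has coverage $\beta$ and influence at most $I$, and it satisfies the mixing assumption with $\tau=2$.

Let $u$ and $v$ be the learner's mean actions at home and at side. For $q\ne0$, put $\chi=\mathrm{sgn}(q)$ and $w=\chi v$. Against $y(q)$, side has stationary probability $\beta+\frac I{16}|q|(1+\chi u)$. Thus
$$\eta=\frac12+\frac\beta2\,w|q|+\frac I{32}\,q^2w(1+\chi u).$$
The two fixed policies $u=v=1$ and $u=v=-1$ earn $\frac12+\frac I{32}q^2$ on average. The better of them does at least as well as their average, and $w(1+\chi u)\le2w_+$. Therefore
$$R(T)\ge\sum_{t:\,q_t\ne0}\Big[\frac I{32}q_t^2\big(1-2(w_t)_+\big)-\frac\beta2w_t|q_t|\Big].\tag{11}$$
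The learner's speed limit gives $|v_{t+1}-v_t|\le\rho_1$.

**Part (c).** The partner uses $q_t=0$ in odd episodes and $|q_t|=\rho_2/2$ in even episodes. It chooses the sign as follows.

- If $|v_{t-1}|>\rho_1$, it takes the sign opposite to $v_{t-1}$. Then $w_t\le0$.
- Otherwise it takes a fresh uniform sign. Then $w_t$ has conditional mean zero, and $w_t\le2\rho_1\le1/4$.

Each even episode contributes at least $I\rho_2^2/256$ to (11) in expectation. Against a deterministic learner of any speed, the partner can compute $v_t$ in advance and ensure $w_t\le0$.

**Part (d).** Let $B=\lfloor\min\{1/(8\rho_1),\,2/\rho_2\}\rfloor\ge1$. Divide time into blocks of $2B$ episodes, and use $q=0$ in any leftover episodes. In episode $j=0,\dots,2B-1$ of a block, the partner plays the *pulse*
$$|q|=\frac{\rho_2}2\min\{j,\,2B-j\}.\tag{12}$$
It chooses the sign for the whole block after episode $j=0$, so that $\chi v\le0$ in that episode. This obeys its speed limit. Throughout the block, $w\le2B\rho_1\le1/4$.

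Over one block, $\sum|q|=\rho_2B^2/2$ and $\sum q^2\ge\rho_2^2B^3/6$. The block's contribution to (11) is therefore at least
$$\rho_2B^3\Big(\frac{I\rho_2}{384}-\frac{\beta\rho_1}2\Big)\ge\frac{I\rho_2^2B^3}{768}.$$
Since $T\ge1/\rho_1\ge2B$, there are at least $T/(4B)$ blocks. Also $\rho_2B\ge\frac1{16}\min\{1,\rho_2/\rho_1\}$. Multiplying proves (d). ∎

## G. Proof of Theorem 4

**Defining the MDP.** The states are $(j,o)$ with layer $0\le j\le N$ and bit $o\in\{0,1\}$. The actions are $a\in\{0,1\}$ and $b\in\{-1,0,1\}$.

The chain restarts with probability 1 from layer $N$, and with probability $1/(N+1)$ from every other layer. A restart leads to $(0,0)$ with probability $1/2$, and otherwise to a uniformly random state. Without a restart, $(j,o)$ moves to $(j+1,\ o\oplus a|b|)$. The reward is $(1+(-1)^ob)/2$ in layer $N$ and $1/2$ elsewhere. We may take $\tau=N+1$ and $\beta=1/(4(N+1)^2)$.

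For $c\in\{0,1\}^N$, suppose the partner plays $c_{j+1}$ in each layer $j<N$ and follows $y(q)$ in layer $N$. Then
$$\eta=\tfrac12+\tfrac12\,q\,\phi(x,c),\qquad\phi(x,c)=d(N,0)-d(N,1),$$
where $d$ is the stationary distribution, which does not depend on $q$. By Lemma 5(b), $\phi$ is $\tau$-Lipschitz in $x$.

Identify the secret $x^\circ$ with the policy that plays $x^\circ_{j+1}$ in layer $j$. Under this policy, uniform restarts contribute zero to $\phi$, because the bit remains uniform. Hence
$$\phi(x^\circ,c)=\phi_0(-1)^{\langle c,x^\circ\rangle},\qquad\phi_0\ge\frac1{2(N+1)}\Big(1-\frac1{N+1}\Big)^N\ge\frac1{6(N+1)},$$
where $\phi_0$ depends only on $N$.

**Defining the partner.** Let $T=N^C$ for a large integer constant $C$, and let $B=\lfloor\phi_0/(8\tau\rho_1)\rfloor$. For each fresh sample $(c,\ell)$, the partner performs one cycle:

1. With $q=0$, it moves linearly to the policy for $c$, taking $\lceil2/\rho_2\rceil$ episodes.
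2. It plays the pulse (12) with sign $(-1)^\ell$.

Leftover episodes have $q=0$. Since $\rho_2\le\rho_1$, the pulse is feasible and a cycle lasts at most $4/\rho_2$ episodes. For large $C$ and $N$,
$$Y:=\sum_t|q_t|=\Omega\big(N^{-4}(\rho_2/\rho_1)^2\,T\big).$$

**The distinguisher.** Suppose a learner as in the theorem exists. Simulate it against this partner and compute, in polynomial time,
$$Z=\frac1Y\sum_t\big(2\eta(x_t,y_t)-1\big)\in[-1,1].$$

In the null case, the sign of a pulse is independent of $c$ and of the learner's policy in the pulse's first episode. During the pulse, $\phi$ changes by at most $2B\tau\rho_1\le\phi_0/4$. Hence $\mathbb EZ\le\phi_0/4$.

In the planted case, the fixed policy $x^\circ$ satisfies $\mathbb E[2\eta(x^\circ,y_t)-1]=|q_t|\phi_0/2$. Hence
$$\mathbb EZ\ge\frac{\phi_0}2-\frac{2\,\mathbb E\,R(T)}Y\ge\frac{\phi_0}2-\mathrm{poly}(N)\,T^{-\epsilon}.$$
The polynomial does not depend on $C$, so for large $C$ this is at least $3\phi_0/8$.

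Accepting with probability $(1+Z)/2$ distinguishes the two cases with advantage at least $\phi_0/16=\Omega(1/N)$. This contradicts the LPN assumption. ∎
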